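# How Much Does Information Help Fair Selection? Sharp Rates for the Value of a Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg, Kim, and Reingold proved that refining a calibrated predictor never hurts a lender who selects applicants under parity constraints. We determine how much it must help. Let $\Delta$ be the increase in information content, and let $V$ be the increase in the lender's optimal value, averaged over the break-even threshold. We allow any family of overlapping groups, with refinement on each pattern of memberships, and any convex regulation that permits selecting everyone and selecting no one. When selection rates are regulated, we prove $V\ge \frac{3}{32}\Delta^2$ and find the exact infimum of $V$ for every $\Delta$. When true or false positive rates are regulated, the infimum is of order $\Delta^4$. Neither bound depends on the number or sizes of the groups. For demographic parity among fixed disjoint groups, we prove a linear bound with optimal coefficients. A local version covers arbitrary impact constraints and any interval of thresholds.

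## 1 Introduction

A lender who must treat groups equitably can respond by collecting better data. Garg, Kim, and Reingold [GKR19] gave this response a formal justification. They measure the *information content* $I(z)$ of a calibrated predictor $z$, and study *refinements* $z'$, which add information while keeping what $z$ knows. Their main theorem concerns programs that trade off utility, impact, and the disparity of one statistic between two disjoint groups. The statistic is the selection rate, the true positive rate (TPR), or the false positive rate (FPR). For the maximization programs, the theorem says that a refinement on both groups satisfies
$$\mathrm{OPT}(z')\ge \mathrm{OPT}(z).$$

The amount of new information, $\Delta=I(z')-I(z)$, does not appear in this inequality. The theorem therefore leaves open whether a parity constraint can make a large refinement worthless. Equalized odds, which constrains two statistics at once, can do exactly that.

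No strict improvement can be promised to every lender, even without constraints, because the new information may concern applicants far from that lender's break-even threshold $\tau$. We therefore study
$$V=\int_0^1\big(\mathrm{OPT}_\tau(z')-\mathrm{OPT}_\tau(z)\big)\,d\tau .$$
Without constraints $V=\Delta/8$, so $V$ measures how much of the information gain survives regulation.

**Our contributions.** We replace the inequality of [GKR19] by sharp lower bounds on $V$. Groups may overlap, provided that $z'$ refines $z$ on each pattern of group memberships. A regulation is a convex system of constraints and penalties. It is *neutral* if it pays no rewards and allows selecting everyone, or no one, at no charge.

- For every neutral regulation of selection rates, $V\ge g(\Delta)\ge\frac3{32}\Delta^2$, where
$$g(\Delta)=\begin{cases}\frac{3}{32}\Delta^2,&0\le\Delta\le\frac23,\\[2pt] \frac18-\frac1{12}\sqrt{3(1-\Delta)},&\frac23\le\Delta\le1\end{cases}$$
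(Theorem 4.1). The function $g$ is best possible at every $\Delta$. The bound is stable when $z'$ is only close to a refinement (Corollary 4.3).
- For every neutral regulation of true positive rates, or of false positive rates, $V\ge 2^{-14}\Delta^4$ (Theorem 4.5). The exponent is optimal already for two groups of equal size and equal base rate.
- For exact, approximate, or penalized demographic parity among disjoint groups $S$ of masses $\pi_S$, we have $V\ge\frac18\sum_S\pi_S^2\Delta_S$, where $\Delta_S$ is the information gained on $S$ (Theorem 4.6). Each coefficient is optimal.
- Without neutrality, we bound the gain on any interval of thresholds. The bound uses the information gained about applicants whose decision differs at the two ends of the interval (Theorem 4.4).

### 1.1 Why must information have value?

**Parity can dampen or amplify information.** Take two equally large groups $A$ and $B$ with base rate $1/2$. Refine the score on $B$ from the constant $1/2$ to $1/2\pm\eta$. Without constraints, $V=\eta^2/4$. Under exact demographic parity, $V=\eta^2/8$ if the score on $A$ is constant, and $V=\eta(1+\eta)/8$ if the score on $A$ is perfect. Both values follow from (5) below. So the value of information about one group depends on what is known about the others.

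**The old rates are not enough.** The proof in [GKR19] keeps each group's regulated statistic at its old value and selects the best applicants according to $z'$. This can gain nothing. If $z$ is constant on each group, then under exact demographic parity almost every lender selects everyone or no one, and reordering applicants has no effect. A strict bound requires new rates, and these must satisfy a regulation about which we know little beyond convexity.

**Staggering.** We obtain new rates from other lenders. Rank each applicant by $z'$ among those with the same old score and the same groups. Treat high-ranking applicants as a more lenient lender would have treated them under $z$, and low-ranking applicants as a stricter lender would have. Ranks are uniform in every group, so the resulting selection rates are a mixture of feasible rates. Averaged over $\tau$, shifting thresholds by about $c$ earns an amount of order $c\Delta$ and costs an amount of order $c^2$. Taking $c$ of order $\Delta$ gives the quadratic bound.

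**Organization.** Section 2 fixes notation, and Section 3 defines regulations and ranks. Section 4 proves the lower bounds. Section 5 gives the matching examples, and Section 6 discusses consequences and limitations.

### 1.2 Related Works

Refinements go back to DeGroot and Fienberg [DF81] and to Blackwell's comparison of experiments [Bla53]. The identity $V=\Delta/8$ is Schervish's representation of the Brier score [Sch89]. For unconstrained decisions, De Lara and Gossner [DLG19] bound the value of information in terms of posterior beliefs, and Feng, Qian, and Tang [FQT25] characterize the largest advantage of one predictor over another.

The closest work is [GKR19], whose lending model comes from [LDR+18]. Van Rooyen [vR26] proves monotonicity in the Blackwell order under general constraints on the induced strategy. He also characterizes the largest loss, over all loss functions, by a constrained deficiency. Benyamine et al. [BBD+26] give a testable condition under which a forecast update harms no user. Work on constrained omniprediction [HLRY22, GGJ+22] shows that post-processing a multicalibrated predictor competes with a benchmark class, and [GGJ+22] allows intersecting groups. To our knowledge, none of these results bounds the gain under a given regulation from below in terms of information content.

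Under exact demographic parity among disjoint groups, optimal fair prediction is described by a Wasserstein barycenter [CDH+20, LLR20, GSC23]. Formula (5) is a form of that description, and the exact-parity case of Theorem 4.6 follows quickly from it. The link between fair classification and fair regression rests on optimal decisions being nested across thresholds [DG24]. Staggering does not require nesting.

We use two further known ideas. The numerical step in Theorem 4.1 compares a variance with a Gini mean difference. Its quadratic branch is classical, and a sharp comparison of this kind for bounded scores appears in [XT26]. The exchange argument in Theorem 4.6 is the translation submodularity of discrete convex analysis [Mur03].

## 2 Preliminaries

**Groups and cells.** An individual $x$ is drawn from a finite set and has an outcome $y\in\{0,1\}$. Fix any family of groups. A *cell* is a maximal set of individuals with the same group memberships, and we discard cells of probability zero. In [GKR19] the cells are the two groups $A$ and $B$. Let $\mathcal A(x)$ be the cell of $x$. For a cell $S$, write $\pi_S$ for its mass, $\mathbb E_S$ for expectation conditioned on $S$, and $r_S=\mathbb E_S[y]$.

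**Predictors and refinements.** A predictor $z$ takes values in $[0,1]$. It is *calibrated* on $S$ if $\mathbb E_S[y\mid z]=z$, and its information content there is $I_S(z)=1-4\,\mathbb E_S[z(1-z)]$. Put $I=\sum_S\pi_SI_S$. Except in Corollary 4.3, we assume that $z'$ *refines* $z$ on every cell. This means that both are calibrated on every cell and
$$\mathbb E[z'\mid z,\mathcal A]=z. \tag{1}$$
It follows that
$$\Delta_S:=I_S(z')-I_S(z)=4\,\mathbb E_S[z'^2-z^2]=4\,\mathbb E_S[(z'-z)^2],\qquad \Delta=\sum_S\pi_S\Delta_S\in[0,1].$$
Calibration makes the quantities below true probabilities. The proofs of the lower bounds use only (1).

**Policies.** A policy $f$ for $z$ selects $x$ with probability $f(z(x),\mathcal A(x))$. Its *profile* lists, for each cell,
$$\mathrm{TP}_S=\mathbb E_S[fz],\qquad \mathrm{FP}_S=\mathbb E_S[f(1-z)].$$
The selection rate is $\beta_S=\mathrm{TP}_S+\mathrm{FP}_S$. Where defined, $\mathrm{TPR}_S=\mathrm{TP}_S/r_S$ and $\mathrm{FPR}_S=\mathrm{FP}_S/(1-r_S)$. Each statistic of a group is a fixed weighted average of the same statistic over its cells. The utility at threshold $\tau$, and the impact on $B$ for a fixed $\tau_\ell\in[0,1]$, are
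$$U_\tau(f)=\mathbb E[f(z-\tau)]=\sum_S\pi_S\big((1-\tau)\mathrm{TP}_S-\tau\,\mathrm{FP}_S\big),\qquad \mathrm{Imp}_B(f)=\mathbb E_B[f(z-\tau_\ell)].$$
We write $t_+=\max\{t,0\}$.

## 3 Measuring the value of a refinement

To the statistic $h=\beta$, $\mathrm{TPR}$, or $\mathrm{FPR}$ we attach the pair $(\alpha,\gamma)=(1,1)$, $(1,0)$, or $(0,1)$, respectively, and the weight
$$w(t)=\alpha t+\gamma(1-t).$$
Thus $w(t)$ is $1$, $t$, or $1-t$. An *$h$-improvement* of a profile adds $(\gamma d_S,-\alpha d_S)$ to each pair $(\mathrm{TP}_S,\mathrm{FP}_S)$, where $d_S\ge0$. It preserves $h$ on every cell and adds $w(\tau)\sum_S\pi_Sd_S$ to the utility.

**Definition 3.1 (Regulation).** A *regulation of type $h$* is a lower semicontinuous convex function $P$ of the profile, with values in $\mathbb R\cup\{+\infty\}$, that does not increase under $h$-improvements. We assume that $P$ is finite for some policy for $z$. The regulation is *neutral* if $P\ge0$ and $P$ vanishes for the policies $f\equiv0$ and $f\equiv1$.

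Hard constraints correspond to the value $+\infty$. Neutral regulations include any family of constraints $|h_C-h_{C'}|\le\varepsilon_{C,C'}$ on pairs of groups, the subgroup constraints of [KNRW18], ratio rules such as $\beta_C\ge\frac45\beta_{C'}$, and penalties proportional to disparities.

**Definition 3.2 (Value of a refinement).** For $\tau\in\mathbb R$, let $\mathrm{Val}_\tau(f)=U_\tau(f)-P(f)$, and let $\mathrm{OPT}_\tau(z)$ be its maximum over policies for $z$. Set
$$\Gamma(\tau)=\mathrm{OPT}_\tau(z')-\mathrm{OPT}_\tau(z),\qquad V=\int_0^1\Gamma(\tau)\,d\tau.$$

By the Neyman–Pearson lemma, every policy has an $h$-improvement that is a threshold policy on each cell. For $\tau\in[0,1]$, restricting to threshold policies as in [GKR19] therefore leaves $\mathrm{OPT}_\tau$ unchanged.

**The programs of [GKR19].** Utility and impact do not decrease under $h$-improvements, so lower bounds on them may be part of a regulation.

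- *Utility maximization* has the constraints $|h_A-h_B|\le\varepsilon$ and $\mathrm{Imp}_B\ge t_i$. It is neutral when $t_i\le\min\{0,r_B-\tau_\ell\}$.
- The *weighted program*, with $\lambda_U>0$, has $P=(\lambda_\beta|h_A-h_B|-\lambda_I\mathrm{Imp}_B)/\lambda_U$ after rescaling.
- *Impact maximization* fits after reweighting. Our proofs allow any probability vector $\pi$, with $\mathbb E=\sum_S\pi_S\mathbb E_S$. Put all the weight on $B$, read $\tau$ as $\tau_\ell$, and include the utility constraint in $P$.

We return to disparity minimization in Section 6.

**The path of old optimal policies.** Write $W(\tau)=\mathrm{OPT}_\tau(z)$. Choose a maximizer $f_\sigma$ of $\mathrm{Val}_\sigma$ for each $\sigma\in\mathbb R$, in a Borel manner. The maximizer of least Euclidean norm will do. It is the pointwise limit of the maximizers of $\mathrm{Val}_\sigma(f)-\|f\|^2/n$, and these are continuous in $\sigma$.

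Let $\bar\beta(\sigma)=\mathbb E[f_\sigma]$. We have $\mathrm{Val}_\tau(f_\sigma)=W(\sigma)-(\tau-\sigma)\bar\beta(\sigma)\le W(\tau)$, so $-\bar\beta(\sigma)$ is a subgradient of the convex function $W$. Hence $\bar\beta$ is nonincreasing, and
$$W(\tau)-\mathrm{Val}_\tau(f_\sigma)=\int_\sigma^\tau\big(\bar\beta(\sigma)-\bar\beta(t)\big)\,dt. \tag{2}$$
The decision about a given individual need not be monotone in $\sigma$.

### 3.1 Ranking within level sets

A *level set* $L$ is a set of positive probability consisting of the members of one cell who share an old score $v_L$. Let $p_L$ be its mass, and let $\mathrm{Var}_L$ be the variance of $z'$ on $L$. Then $\sum_Lp_L\mathrm{Var}_L=\Delta/4$.

Let $q_L$ be the nondecreasing quantile function of $z'$ on $L$. By (1), $\int_0^1q_L=v_L$. Breaking ties at random, give each individual a *rank* $R$ that is uniform on $[0,1]$ given $L$ and satisfies $z'=q_L(R)$.

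To preserve an error rate, we need a rank that is uniform among positives or among negatives. If $w(v_L)>0$, define
$$\tilde R=\frac1{w(v_L)}\int_0^Rw(q_L(u))\,du,\qquad d_L(\varphi)=\frac{\mathbb E_L[(z'-v_L)\varphi(\tilde R)]}{w(v_L)}$$
for bounded Borel functions $\varphi$ on $[0,1]$. If $w(v_L)=0$, then $v_L\in\{0,1\}$ and $z'=v_L$ on $L$. In that case set $\tilde R=R$ and $d_L=0$. The functional $d_L$ is linear and vanishes on constants. For $h=\beta$ we have $\tilde R=R$.

**Lemma 3.3.** *For every level set $L$ and bounded Borel $\varphi$,*
$$\mathbb E_L[z'\varphi(\tilde R)]=v_L\!\int_0^1\!\varphi+\gamma\, d_L(\varphi),\qquad \mathbb E_L[(1-z')\varphi(\tilde R)]=(1-v_L)\!\int_0^1\!\varphi-\alpha\, d_L(\varphi).$$
*Moreover, $d_L(\mathrm{id})\ge\frac12\mathrm{Var}_L$, where $\mathrm{id}(u)=u$.*

*Proof.* Drop the subscript $L$. The case $w(v)=0$ is immediate, so assume $w(v)>0$. A change of variables gives $\mathbb E[w(z')\varphi(\tilde R)]=w(v)\int\varphi$. Also,
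$$w(v)z'=v\,w(z')+\gamma(z'-v),\qquad w(v)(1-z')=(1-v)w(z')-\alpha(z'-v).$$
Multiplying by $\varphi(\tilde R)/w(v)$ and taking expectations proves the two identities.

Let $J(u)=\int_0^u(q-v)$. Then $J(0)=J(1)=0$ and $\tilde R=R+(\alpha-\gamma)J(R)/w(v)$. Since $\int(q-v)J=\int J'J=0$,
$$w(v)\,d(\mathrm{id})=\int_0^1(q(u)-v)\,u\,du=\frac14\iint|q(u)-q(u')|\,du\,du'\ge\frac14\iint(q(u)-q(u'))^2\,du\,du'=\frac{\mathrm{Var}}2 .$$
The second equality uses that $q$ is nondecreasing, and the inequality uses $0\le q\le1$. Finally, $w(v)\le1$. ∎

## 4 The guaranteed value of information

### 4.1 Regulating selection rates

Define the *mean revision at rank $u$* by
$$\delta(u)=\sum_Lp_L\big(q_L(u)-v_L\big).$$
This function depends on the predictors and the cells, but not on $P$.

**Theorem 4.1.** *For every neutral regulation of type $\beta$,*
$$V\ \ge\ \frac12\int_0^1\delta(u)^2\,du\ \ge\ g(\Delta).$$
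*In particular, $V\ge\frac3{32}\Delta^2$. The first inequality is an equality when $z$ is constant on each cell and $P$ requires all cells to have the same selection rate.*

The equality case identifies the worst regulation: information is always worth at least what it would be worth if parity were enforced across all level sets of the old predictor. The proof rests on the following lemma, which holds for all three types.

**Lemma 4.2 (Staggering).** *Let $P$ have type $h$, let $\tau\in\mathbb R$, and let $\sigma:[0,1]\to\mathbb R$ be bounded and Borel. For each level set $L$, let $\varphi_L$ be either $u\mapsto f_{\sigma(u)}(L)$ or $u\mapsto f_{\sigma(1-u)}(L)$. Then*
$$\Gamma(\tau)\ \ge\ w(\tau)\sum_Lp_L\,d_L(\varphi_L)_+-\int_0^1\big(W(\tau)-\mathrm{Val}_\tau(f_{\sigma(u)})\big)\,du .$$

The constant choice $\sigma\equiv\tau$ gives $\Gamma(\tau)\ge0$, which is the inequality of [GKR19].

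**Proofs.** We prove the lemma first and then the theorem.

*Proof of Lemma 4.2.* Let $\bar f=\int_0^1f_{\sigma(u)}\,du$. This is a policy for $z$, and $\bar f(L)=\int\varphi_L$ for either choice of $\varphi_L$. If $d_L(\varphi_L)\ge0$, select each member of $L$ with probability $\varphi_L(\tilde R)$. Otherwise, select each member with probability $\bar f(L)$.

Let $f'$ be the conditional probability of selection given $(z',\mathcal A)$. It is a policy for $z'$. This conditioning does not change the expectation, on any cell, of the selection indicator times $z'$ or times $1-z'$. By Lemma 3.3, the profile of $f'$ is therefore the $h$-improvement of the profile of $\bar f$ with
$$d_S=\sum_{L\subseteq S}\Pr[L\mid S]\,d_L(\varphi_L)_+ .$$
Hence
$$\mathrm{OPT}_\tau(z')\ge\mathrm{Val}_\tau(f')\ge\mathrm{Val}_\tau(\bar f)+w(\tau)\sum_Lp_L\,d_L(\varphi_L)_+ .$$
By Jensen's inequality, $\mathrm{Val}_\tau(\bar f)\ge\int_0^1\mathrm{Val}_\tau(f_{\sigma(u)})\,du$. Subtracting $W(\tau)$ finishes the proof. ∎

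*Proof of Theorem 4.1.* **The first inequality.** By neutrality, selecting everyone is optimal for $\tau\le0$ and selecting no one is optimal for $\tau\ge1$, under either predictor. So $\Gamma$ vanishes outside $[0,1]$. We take $f_\sigma\equiv1$ for $\sigma\le0$ and $f_\sigma\equiv0$ for $\sigma\ge1$.

If a bounded measurable function $\psi$ equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, then
$$\int_{\mathbb R}\big(\psi(\tau-s)-\psi(\tau)\big)\,d\tau=s\qquad\text{for all }s\in\mathbb R. \tag{3}$$
Indeed, over a long interval the two integrals cancel except at the ends. No monotonicity is needed. Combining (2) with (3) for $\psi=\bar\beta$ gives
$$\int_{\mathbb R}\big(W(\tau)-\mathrm{Val}_\tau(f_{\tau-s})\big)\,d\tau=\int_0^s\!\!\int_{\mathbb R}\big(\bar\beta(\sigma)-\bar\beta(\sigma+t)\big)\,d\sigma\,dt=\frac{s^2}2. \tag{4}$$

Apply Lemma 4.2 with $\sigma(u)=\tau-\delta(u)$ and the first choice of every $\varphi_L$. Since $w\equiv1$ and $d_L$ vanishes on constants,
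$$\Gamma(\tau)\ge\int_0^1\Big[\sum_Lp_L\big(q_L(u)-v_L\big)\big(f_{\tau-\delta(u)}(L)-f_\tau(L)\big)-\big(W(\tau)-\mathrm{Val}_\tau(f_{\tau-\delta(u)})\big)\Big]du .$$
As $|\delta|\le1$, the integrand is bounded and vanishes for $\tau\notin[-1,2]$. Integrate over $\tau\in\mathbb R$. By (3), the first term in the bracket contributes $\delta(u)^2$. By (4), the second contributes $-\delta(u)^2/2$. Thus $V\ge\frac12\int\delta^2$.

**The second inequality.** The function $\delta$ has integral zero, so Lemma 3.3 gives
$$\int_0^1\delta(u)\big(u-\tfrac12\big)\,du=\sum_Lp_L\,d_L(\mathrm{id})\ge\frac\Delta8 .$$
By Cauchy–Schwarz, $\frac12\int\delta^2\ge6(\Delta/8)^2=\frac3{32}\Delta^2$ for every $\Delta$.

Now let $\Delta\ge2/3$, and take $\ell\in(0,1]$ with $\Delta\ge1-\ell^2/3$. Let $s_\ell(u)$ be $(u-\frac12)/\ell$ clipped to $[-\frac12,\frac12]$, and let $e(u)=(u-\frac12)/\ell-s_\ell(u)$. Then $e(1-u)=-e(u)$, we have $e\ge0$ on $[\frac12,1]$, and
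$$\int_0^1s_\ell^2=\frac14-\frac\ell6,\qquad\int_{1/2}^1e=\frac{(1-\ell)^2}{8\ell}.$$
Since $\delta(u)-\delta(1-u)\le1$, it follows that $\int_0^1\delta e\le(1-\ell)^2/(8\ell)$. Therefore
$$\frac12\int\delta^2\ge\int\delta s_\ell-\frac12\int s_\ell^2\ge\frac{1-\ell^2/3-(1-\ell)^2}{8\ell}-\Big(\frac18-\frac\ell{12}\Big)=\frac18-\frac\ell{12}.$$
Take $\ell=\sqrt{3(1-\Delta)}$, or let $\ell\to0$ if $\Delta=1$.

**The equality case.** Suppose all cells must share a selection rate $\beta$. Consider any predictor, and let $q_S$ be its quantile function on $S$. The function $\bar q=\sum_S\pi_Sq_S$ is nondecreasing with values in $[0,1]$. Hence
$$\mathrm{OPT}_\tau=\max_\beta\int_{1-\beta}^1(\bar q-\tau)=\int_0^1(\bar q-\tau)_+,\qquad\int_0^1\mathrm{OPT}_\tau\,d\tau=\frac12\int_0^1\bar q^{\,2}. \tag{5}$$
If $z$ is constant on each cell, then $\bar q=\mathbb E[z]$ for $z$, and $\bar q=\mathbb E[z]+\delta$ for $z'$. So $V=\frac12\int\delta^2$. ∎

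The refinement hypothesis can be relaxed. The quantity $\eta$ below is the refinement distance of [GKR19], averaged over cells.

**Corollary 4.3.** *Let $z,z'$ be any two predictors that are calibrated on every cell. Put $\Delta=I(z')-I(z)$ and $\eta=\mathbb E\big|\mathbb E[z'\mid z,\mathcal A]-z\big|$. If $P$ is neutral and depends only on selection rates, then*
$$V\ge g\big((\Delta-4\eta)_+\big)-\eta/2 .$$

*Proof.* Let $\tilde z=\mathbb E[z'\mid z,\mathcal A]$. The pair $(\tilde z,z')$ satisfies (1). Since $t(1-t)$ is $1$-Lipschitz on $[0,1]$, we have $I(z')-I(\tilde z)\ge(\Delta-4\eta)_+$.

Given a policy $f$ for $z$, the policy $\tilde f=\mathbb E[f\mid\tilde z,\mathcal A]$ for $\tilde z$ has the same selection rates. Because $\mathbb E[\tilde z]=\mathbb E[z]$,
$$\mathbb E[\tilde f\tilde z]=\mathbb E[f\tilde z]\ge\mathbb E[fz]-\mathbb E[(z-\tilde z)_+]=\mathbb E[fz]-\eta/2 .$$
Thus $\mathrm{OPT}_\tau(\tilde z)\ge\mathrm{OPT}_\tau(z)-\eta/2$. Apply Theorem 4.1 to $(\tilde z,z')$ and use that $g$ is increasing. ∎

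### 4.2 Impact constraints and error rates

A regulation that is not neutral may dictate some decisions outright, and information about those applicants can be worthless. The next theorem counts information only about applicants whose treatment depends on the threshold.

**Theorem 4.4.** *Let $P$ be any regulation of type $h$, and let $0\le a<b\le1$. Let $f_a,f_b$ be any optimal policies for $z$ at thresholds $a,b$. Put*
$$K=4\min\{w(a),w(b)\}\cdot\mathbb E\big[\,|f_a-f_b|\,(z'-z)^2\big].$$
*Then for every $c\in[0,b-a]$,*
$$\int_a^b\Gamma(\tau)\,d\tau\ \ge\ \frac{cK}8-\frac{c^2}6 .$$
*In particular, the integral is at least $\frac K{16}\min\{\frac{3K}8,\,b-a\}$.*

For error rates, the weight $w$ vanishes at one end of $[0,1]$. Under neutrality we can stay a distance of order $\Delta$ from that end and still count half of the information. This gives the fourth power.

**Theorem 4.5.** *For every neutral regulation of type $\mathrm{TPR}$ or $\mathrm{FPR}$, we have $V\ge2^{-14}\Delta^4$.*

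*Proof of Theorem 4.4.* By continuity we may assume $c<b-a$. Choose the path $f_\sigma$ to pass through the given $f_a$ and $f_b$. For $u\in[0,1]$, let
$$T_u(\sigma)=\sigma+c\Big(u-\frac{\sigma-a}{b-a}\Big).$$
This is an increasing affine map from $[a,b]$ onto $[a+cu,\,b-c(1-u)]$. For $\tau\in[a,b]$, define $\sigma_\tau(u)=T_u^{-1}(\tau)$ if $\tau$ lies in this image. Set $\sigma_\tau(u)=a$ if $\tau$ lies to its left, and $\sigma_\tau(u)=b$ if $\tau$ lies to its right.

At each $\tau$, apply Lemma 4.2 with $\sigma_\tau$. Use the first choice of $\varphi_{L,\tau}$ when $f_a(L)\ge f_b(L)$, and the second otherwise. We integrate the two terms of the lemma over $\tau\in[a,b]$.

**The benefit.** We have
$$\int_a^bf_{\sigma_\tau(u)}(L)\,d\tau=cu\,f_a(L)+c(1-u)f_b(L)+\Big(1-\frac c{b-a}\Big)\int_a^bf_\sigma(L)\,d\sigma .$$
So $\int_a^b\varphi_{L,\tau}(u)\,d\tau$ equals $c\,|f_a(L)-f_b(L)|\,u$ plus a term that does not depend on $u$. By Fubini's theorem and Lemma 3.3,
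$$\int_a^bd_L(\varphi_{L,\tau})_+\,d\tau\ge c\,|f_a(L)-f_b(L)|\,d_L(\mathrm{id})\ge\frac c2\,|f_a(L)-f_b(L)|\,\mathrm{Var}_L .$$
As $w$ is affine and nonnegative on $[a,b]$, the first term of the lemma integrates to at least $cK/8$.

**The cost.** By (2), it remains to show that
$$\int_0^1\!\!\int_a^b\!\!\int_{\sigma_\tau(u)}^\tau\big(\bar\beta(\sigma_\tau(u))-\bar\beta(t)\big)\,dt\,d\tau\,du\le\frac{c^2}6 .$$
The left side is linear in $\bar\beta$ and vanishes for constant functions. On $[a,b]$,
$$\bar\beta=\bar\beta(b)+\int_{\bar\beta(b)}^{\bar\beta(a)}\mathbf 1[\bar\beta>\theta]\,d\theta,\qquad\bar\beta(a)-\bar\beta(b)\le1 .$$
So it suffices to treat a nonincreasing indicator that equals $1$ at $a$, equals $0$ at $b$, and jumps at some $\xi\in[a,b]$.

For such an indicator, the innermost integral is $(\tau-\xi)_+$ when $\tau<T_u(\xi)$, and $(\xi-\tau)_+$ when $\tau>T_u(\xi)$. Its integral over $\tau$ is
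$$\frac12\big(T_u(\xi)-\xi\big)^2=\frac{c^2}2\Big(u-\frac{\xi-a}{b-a}\Big)^2 .$$
The integral of this over $u$ is at most $c^2/6$, as required. For the last claim of the theorem, take $c=\min\{3K/8,\,b-a\}$. ∎

*Proof of Theorem 4.5.* Assume $\Delta>0$, and note that $\mathrm{Var}_L\le v_L(1-v_L)$.

For $h=\mathrm{TPR}$, take $a=\Delta/8$, $b=1$, and $f_b\equiv0$. Neutrality gives $\mathbb E[f_a(z-a)]\ge W(a)\ge\mathbb E[z-a]$, and hence $\mathbb E[(1-f_a)z]\le a$. Therefore
$$4\,\mathbb E[f_a(z'-z)^2]\ge\Delta-4\,\mathbb E[(1-f_a)z]\ge\Delta/2 .$$

For $h=\mathrm{FPR}$, take $a=0$, $b=1-\Delta/8$, and $f_a\equiv1$. Neutrality gives $\mathbb E[f_b(z-b)]\ge W(b)\ge0$, and hence $\mathbb E[f_b(1-z)]\le1-b$. Therefore
$$4\,\mathbb E[(1-f_b)(z'-z)^2]\ge\Delta-4\,\mathbb E[f_b(1-z)]\ge\Delta/2 .$$

In both cases $\min\{w(a),w(b)\}=\Delta/8$, so $K\ge\Delta^2/16$. Apply Theorem 4.4 with $c=3\Delta^2/128\le b-a$. Since $\Gamma\ge0$, we get $V\ge3\cdot2^{-15}\Delta^4\ge2^{-14}\Delta^4$. ∎

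### 4.3 A linear bound for disjoint groups

For a vector $b$ of selection rates, let $\operatorname{sp}(b)=\max_Sb_S-\min_Sb_S$. With two cells, this is the disparity $|\beta_A-\beta_B|$.

**Theorem 4.6.** *Let $\varepsilon,\lambda\ge0$. Suppose that $P=\lambda\operatorname{sp}(b)$ when the selection rates $b$ satisfy $\operatorname{sp}(b)\le\varepsilon$, and that $P=+\infty$ otherwise. Then*
$$V\ge\frac18\sum_S\pi_S^2\,\Delta_S .$$

Without regulation, $V=\frac18\sum_S\pi_S\Delta_S$. So demographic parity preserves at least a $\pi_S$ fraction of the value of information about $S$.

*Proof.* We may refine one cell at a time and add the gains. Assume therefore that $z'=z$ outside one cell $B$, and write $\pi=\pi_B$.

Let $G_S(\beta)$ be the largest value of $\mathrm{TP}_S$ at selection rate $\beta$ under $z$. This function is concave, nondecreasing, and piecewise linear, and $G_S(\beta)\le\beta$. Let $Q$ and $Q'$ be the *nonincreasing* quantile functions of $z$ and $z'$ on $B$, so that $G_B(\beta)=\int_0^\beta Q$. By (1), the top $\beta$ fraction under $z$ carries the same total score under $z'$. Hence
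$$\int_0^\beta(Q'-Q)\ge0\quad\text{for all }\beta\in[0,1],\text{ with equality at }\beta=1. \tag{6}$$

Collect the rest of the objective in
$$F(\beta,\tau)=\max_{b:\ b_B=\beta}\Big\{\sum_{S\ne B}\pi_SG_S(b_S)-\tau\sum_S\pi_Sb_S-P(b)\Big\},$$
where all rates lie in $[0,1]$. The function $F(\cdot,\tau)$ is finite, concave, and piecewise linear. Let $M(\beta,\tau)$ be its right derivative at $\beta\in[0,1)$.

**Step 1: the behavior of $M$.** We claim that
$$M(\beta,0)\ge0,\qquad M(\beta,1)\le-\pi,\qquad M(\beta,\tau)+\tau\text{ is nondecreasing in }\tau. \tag{7}$$
The first two statements follow from concavity, because $F(\beta,0)$ is maximized at $\beta=1$ and $F(\beta,1)+\pi\beta$ is maximized at $\beta=0$.

For the third, take $\tau<\tilde\tau$ and $\tilde\beta=\beta+c$ with $c>0$. Let $b$ attain $F(\beta,\tilde\tau)$, and let $\tilde b$ attain $F(\tilde\beta,\tau)$. Define, coordinatewise,
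$$b^-=\max\{b,\tilde b-c\},\qquad b^+=\min\{b+c,\tilde b\}.$$
Then $b^-_B=\beta$ and $b^+_B=\tilde\beta$. For each $S$, the numbers $b^-_S,b^+_S$ lie between $b_S$ and $\tilde b_S$ and have the same sum as they do. By concavity, $G_S(b^-_S)+G_S(b^+_S)\ge G_S(b_S)+G_S(\tilde b_S)$.

Replacing two vectors by their coordinatewise maximum and minimum increases neither the larger of their spreads nor the sum of their spreads. Adding a constant does not change a spread. Applied to $b$ and $\tilde b-c$, these facts give $P(b^-)+P(b^+)\le P(b)+P(\tilde b)$.

Use $b^-$ as a candidate for $F(\beta,\tau)$ and $b^+$ as a candidate for $F(\tilde\beta,\tilde\tau)$. This yields
$$F(\beta,\tau)+F(\tilde\beta,\tilde\tau)-F(\beta,\tilde\tau)-F(\tilde\beta,\tau)\ge-(\tilde\tau-\tau)\sum_S\pi_S(b^+_S-b_S)\ge-(\tilde\tau-\tau)c .$$
Dividing by $c$ and letting $c\downarrow0$ proves (7).

**Step 2: counting thresholds.** For $t\in[0,1]$, let $N(t,\beta)$ be the measure of $\{\tau\in[0,1]:\pi t+M(\beta,\tau)>0\}$. Put $H(t,\beta)=N(t,\beta)-\pi t$. By concavity of $F$, the function $H$ is nonincreasing in $\beta$.

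It is also nondecreasing in $t$. Given $t<\tilde t$, set
$$\tau_2=\inf\{\tau\in[0,1]:M(\beta,\tau)\le-\pi\tilde t\},\qquad\tau_1=\sup\{\tau\in[0,\tau_2]:M(\beta,\tau)\ge-\pi t\}.$$
By (7), both sets are nonempty and $M$ falls at rate at most one. So $\tau_2-\tau_1\ge\pi(\tilde t-t)$. On $(\tau_1,\tau_2)$ we have $-\pi\tilde t<M<-\pi t$. Hence $N(\tilde t,\beta)-N(t,\beta)\ge\pi(\tilde t-t)$.

**Step 3: integration.** Maximizing the concave function $\pi G_B+F(\cdot,\tau)$ gives
$$\mathrm{OPT}_\tau(z)=F(0,\tau)+\int_0^1\big(\pi Q(\beta)+M(\beta,\tau)\big)_+\,d\beta .$$
The same formula holds for $z'$ with $Q'$. Subtracting and integrating over $\tau$,
$$V=\pi\int_0^1\!\!\int_{Q(\beta)}^{Q'(\beta)}N(t,\beta)\,dt\,d\beta\ \ge\ \frac{\pi^2}2\int_0^1(Q'^2-Q^2)+\pi\int_0^1H(Q(\beta),\beta)\,\big(Q'(\beta)-Q(\beta)\big)\,d\beta .$$
The first term equals $\pi^2\Delta_B/8$. The function $\beta\mapsto H(Q(\beta),\beta)$ is bounded and nonincreasing. By (6) and integration by parts, the second term is nonnegative. ∎

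## 5 Refinements of least value

All the examples in this section use disjoint groups and exact parity. In each one, $y$ is a Bernoulli variable with mean $z'(x)$, so both predictors are calibrated on every group.

**Proposition 5.1.** *Under exact demographic parity:*

1. *For every $\Delta\in(0,1]$, there are instances with information gain $\Delta$ and with $V$ arbitrarily close to $g(\Delta)$.*
2. *For every integer $k\ge1$, there is an instance with $\Delta=1/k$ and $\Gamma(\tau)\le\Delta^2/4$ for all $\tau$.*
3. *For any group masses and any group $B$, there is a refinement of $B$ alone with $V=\pi_B^2\Delta_B/8>0$.*

The second item shows that the quadratic rate remains optimal if the average over thresholds is replaced by the maximum.

*Proof.* (1) Let $\ell=\min\{1,\sqrt{3(1-\Delta)}\}$ and
$$\omega_k=\frac{\Delta}{1-\ell^2(1-k^{-2})/3}\le1 .$$
Take $k$ groups of mass $\omega_k/k$. On group $i$, let $z$ equal the constant $v_i=\frac12+\ell\big(\frac{i-1/2}k-\frac12\big)$, and let $z'\in\{0,1\}$ have mean $v_i$. Put any remaining mass in a group with $z=z'=\frac12$. The information gain is $\frac{4\omega_k}k\sum_iv_i(1-v_i)=\Delta$.

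Here $\delta(u)=\omega_k\big(\frac1k\#\{i:v_i>1-u\}-\frac12\big)$. As $k\to\infty$, this converges almost everywhere to $\omega s_\ell(u)$, where $\omega=\Delta/(1-\ell^2/3)$. The function $s_\ell$ is the one from the proof of Theorem 4.1, with $s_0(u)=\frac12\operatorname{sign}(u-\frac12)$. By the equality case of that theorem,
$$V\to\frac{\omega^2}2\Big(\frac14-\frac\ell6\Big).$$
For $\Delta\le2/3$ we have $\ell=1$ and $\omega=3\Delta/2$. For $\Delta\ge2/3$ we have $\omega=1$. In both cases the limit is $g(\Delta)$.

(2) Take $k$ groups of equal mass. In group $i$, a fraction $(i-1)/k$ has $z=1$, a fraction $1/k$ has $z=\frac12$, and the rest has $z=0$. Let $z'$ split each middle block evenly between $0$ and $1$, so that $\Delta=1/k$.

At a common selection rate $\beta$, the best value of $\mathrm{TP}_i$ changes only if $\frac{i-1}k<\beta<\frac ik$. In that case it rises by at most $1/(4k)$. At most one group is affected, so the utility rises by at most $1/(4k^2)$.

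(3) Let $z\equiv\frac12$ and refine only $B$. Then $\delta=\pi_B(q_B-\frac12)$, and the equality case of Theorem 4.1 applies. ∎

**Proposition 5.2.** *Let $h\in\{\mathrm{TPR},\mathrm{FPR}\}$ and $0<\Delta<1/6$. There are two groups of equal mass, each with base rate $1/2$, and a refinement with information gain $\Delta$, such that $V\le648\,\Delta^4$ under exact parity of $h$.*

*Proof.* Let $h=\mathrm{TPR}$ and $s=6\Delta$. In both groups, a fraction $(1-s)/2$ has $z=1$. The rest of $A$ has $z=s/(1+s)$. In $B$, a fraction $s$ has $z=\frac12$, and the rest has $z=0$.

The predictor $z'$ changes only the middle block of $B$. It gives score $1$ to a quarter of that block and score $\frac13$ to the other three quarters. The variance on the block is $1/12$, so the information gain is $s/6=\Delta$.

For $\tau\in[0,1]$, raising the common TPR to $1-s$ uses only applicants of score $1$. We may therefore write the optimal TPR as $1-s+s\theta$ with $\theta\in[0,1]$. Put
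$$m_j(\tau)=\tfrac14\big(2s-\tau(1+js)\big).$$
Per unit of $\theta$, the total mass of true positives grows by $s/2$, and the selection rate of $A$ grows by $(1+s)/2$. Under $z$, the selection rate of $B$ grows by $s$, so the utility has slope $m_3(\tau)$. Under $z'$, it grows by $s/2$ for $\theta<\frac12$ and by $3s/2$ for $\theta>\frac12$, so the slopes are $m_2(\tau)$ and then $m_4(\tau)$. Hence
$$\Gamma=\tfrac12(m_2)_++\tfrac12(m_4)_+-(m_3)_+ .$$
For $j\ge2$ we have $\int_0^1(m_j)_+\,d\tau=\frac{s^2}{2(1+js)}$. It follows that
$$V=\frac{s^4}{2(1+2s)(1+3s)(1+4s)}\le\frac{s^4}2=648\,\Delta^4 .$$

For $h=\mathrm{FPR}$, replace each of $y,z,z',f,\tau$ by one minus itself. This turns TPR parity into FPR parity. It changes the utility by a term that depends on neither the policy nor the predictor, so $V$ and $\Delta$ are unchanged. ∎

**Two statistics at once.** No positive bound holds under equalized odds, since the less predictable group limits both groups [HPS16]. Let $z\equiv\frac12$, and let $z'$ be perfect on $B$ and constant on $A$. Then $\Delta=\pi_B$, which may be close to $1$. Every policy has $\mathrm{TPR}_A=\mathrm{FPR}_A$, so equalized odds forces all four rates to coincide. Thus $\mathrm{OPT}_\tau=(\frac12-\tau)_+$ under both predictors, and $V=0$.

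## 6 Discussion

**The cost of fairness.** In [GKR19], the cost of fairness is the gap between the unconstrained utility of the Bayes predictor $p^*(x)=\mathbb E[y\mid x]$ and the constrained utility of $z$. Taking $z'=p^*$ makes $\Delta$ equal to the information loss $4\,\mathbb E[(p^*-z)^2]$. Our results then bound from below the part of this cost that better information removes. Under a neutral regulation, its average over thresholds is at least $g(\Delta)$ for selection rates and at least $2^{-14}\Delta^4$ for either error rate.

**Spending the gain on parity.** Consider utility maximization with slack $\varepsilon$ and impact floor $t_i\le0$. Multiply an optimal policy for $z'$ by $1-\Gamma(\tau)$. Since $0\le\mathrm{OPT}_\tau(z)\le\mathrm{OPT}_\tau(z')\le1$, the scaled policy has utility at least $\mathrm{OPT}_\tau(z)$, and it still meets the impact floor. Disparity minimization under $z'$ therefore achieves the old utility with disparity at most $(1-\Gamma(\tau))\varepsilon$. Averaged over thresholds, this bound is $(1-V)\varepsilon$.

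**Limitations.** As in [GKR19], the lender observes group memberships. For overlapping groups we assume refinement on every cell, which is stronger than refinement on every group. The assumption holds, for example, when $z$ and $z'$ are the conditional probabilities of $y$ given nested sets of features that include the memberships. For error rates we have determined the exponent but not the constant. We also leave open how the error-rate bound improves with a fixed positive slack.

**Conclusion.** Under a neutral regulation of any one of the three statistics, every refinement with $\Delta>0$ strictly helps lenders on a set of thresholds of positive measure. The guaranteed average gain is quadratic in $\Delta$ for selection rates and quartic for error rates, however many groups are protected.
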